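\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Otil}{\tilde O}
\newcommand{\pivot}{\mathtt{IsPivot}}

\title{Earth Mover's Distance in Truly Subquadratic Time\\ via Random Greedy Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beretta and Rubinstein proved that the Earth Mover's Distance between two distributions on $n$ points, under arbitrary costs in $[0,1]$, can be estimated to any constant additive error $\gamma$ in time $O(n^{2-\varepsilon})$, where $\varepsilon=\varepsilon(\gamma)>0$. We give a short, self-contained proof.
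\begin{itemize}
\item The algorithm never builds a matching. It takes a constant number of stochastic gradient steps on the dual linear program. Each step is read off a random greedy vertex cover of the violated constraints.
\item No earlier sublinear-time algorithm is used as a black box. The proof gives $\varepsilon=2^{-O(1/\gamma^4)}$, and it extends to bipartite matching with a knapsack constraint.
\end{itemize}
\end{abstract}

\section{Introduction}

The \emph{Earth Mover's Distance} (EMD) between distributions $\mu$ and $\nu$ on a metric space $(\mathcal M,d)$ is the least average distance over which mass must be moved to turn one into the other:
\[
\emd(\mu,\nu)=\min\big\{\E_{(x,y)\sim\zeta}[d(x,y)] \;:\; \zeta\text{ has marginals }\mu\text{ and }\nu\big\}.
\]
For distributions on $n$ points this is a matching problem on an $n\times n$ matrix of distances. Beretta and Rubinstein \cite{BR24} showed that an additive estimate requires reading only a polynomially small fraction of that matrix. The purpose of this paper is a simpler proof of their theorem.

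\begin{theorem}[Main Theorem; {\cite[Theorem 1]{BR24}}]\label{thm:emd}
For every constant $\gamma\in(0,1)$ there are $\varepsilon>0$ and an algorithm with the following guarantee. Given sample access to distributions $\mu,\nu$, each supported on at most $n$ points, and query access to a distance $d$ with values in $[0,1]$, it draws $O(n)$ samples, runs in time $O(n^{2-\varepsilon})$, and with high probability returns a number within $\gamma$ of $\emd(\mu,\nu)$.
\end{theorem}

As in \cite{BR24}, $d$ may be any cost function with values in $[0,1]$; the triangle inequality plays no role. Our proof gives $\varepsilon=2^{-O(1/\gamma^4)}$.

\paragraph{Unbounded supports.}
When $d$ is a metric, the same algorithm handles distributions that are only close to having small support.

\begin{corollary}[{\cite[Corollary 1]{BR24}}]\label{cor:emd}
Let $d$ be a metric with values in $[0,1]$, and let $\mu$ and $\nu$ each be within EMD $\xi$ of some distribution on at most $n$ points. Then the conclusion of Theorem~\ref{thm:emd} holds with error $4\xi+\gamma$.
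\end{corollary}

\paragraph{Budgets and outliers.}
We also recover the two graph estimates of \cite{BR24}. In both, the input is a bipartite graph with arbitrary non-negative edge costs, and a query to a pair of vertices returns its cost or reports a non-edge. Let $\kappa(B)$ be the largest size of a matching of cost at most $B$, and let $f(k)$ be the least cost of a matching of size $k$.

\begin{theorem}[{\cite[Theorem 2]{BR24}}]\label{thm:knapsack}
For every constant $\gamma\in(0,1)$ there is $\varepsilon>0$ such that, given an $n$-vertex input graph and $B\ge0$, one can estimate $\kappa(B)$ within $\gamma n$, with high probability, in time $O(n^{2-\varepsilon})$.
\end{theorem}

\begin{corollary}\label{cor:outliers}
For all constants $0\le\alpha<\beta\le1$ there is $\varepsilon>0$ such that the following holds. If the input graph has $n$ vertices per side, $\alpha n$ and $\beta n$ are integers, and a matching of size $\beta n$ exists, then one can compute a number in $[f(\alpha n),f(\beta n)]$, with high probability, in time $O(n^{2-\varepsilon})$.
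\end{corollary}

Corollary~\ref{cor:outliers} is the estimate in the technical Theorem 3 of \cite{BR24}. That theorem also supplies an oracle for a matching. None of the statements above needs such an oracle, and we do not construct one.

\subsection{Related Work}

\paragraph{Exact and additive algorithms.}
With polynomially bounded integer data, EMD can be computed exactly in time $n^{2+o(1)}$ \cite{CKL22}. Much simpler methods reach constant additive error in time $\Otil(n^2)$ \cite{AWR17,LMR19}. Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR25} showed that $\varepsilon$ in Theorem~\ref{thm:emd} must tend to $0$ with $\gamma$.

\paragraph{The earlier proof.}
The only previous proof of Theorem~\ref{thm:emd} that we know is the original one. It runs a relaxation of the Gabow--Tarjan algorithm \cite{GT89}, with approximately maximal families of augmenting paths and approximately maximal forests, and accounts for the vertices at which the invariants fail. Its implementation imports three theorems of Bhattacharya, Kiss and Saranurak \cite{BKS23}: an oracle for large matchings in induced subgraphs, a sublinear version of McGregor's augmentation procedure \cite{McG05}, and an estimator for matching size. These rest in turn on Behnezhad's analysis of greedy matching \cite{Beh21}.

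We use none of these results, but we keep two ideas from \cite{BKS23,BR24}. One is a constant-depth stack of oracles whose exponents grow geometrically. The other, which \cite{BKS23} trace to \cite{BRR23}, is to handle the dense part of a graph by sampling and the sparse remainder by local exploration.

\paragraph{Random greedy independent sets.}
We need two known properties of this process, and prove both. Lemma~\ref{lem:symmetry} is the symmetry argument by which Veldt \cite{Vel24}, following \cite{ACN08}, showed that the complement of the independent set is a $2$-approximate vertex cover. Lemma~\ref{lem:calls} is a per-vertex form of the bound of Yoshida, Yamamoto and Ito \cite{YYI12} on the recursion of Nguyen and Onak \cite{NO08}. Its proof is a version of the potential argument of Dalirrooyfard, Makarychev and Mitrovi\'c \cite{DMM26}. Our Lemma~\ref{lem:sparse} adapts the familiar fact that a random prefix of the process leaves a graph of low degree \cite{BFS12,ACG15}. The process has also been used to find matchings in dynamic streams \cite{ABK24,McG26}.

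\paragraph{First-order methods.}
Boosting a weak matching routine by an optimization method is an established technique; see \cite{AG13,Liu24,BC25}. Cohen and Roghani \cite{CR26} locally simulate a first-order method to estimate unweighted bipartite matching size with $\Delta^{O(1/\gamma)}$ queries, where $\Delta$ is the maximum degree. That bound is not subquadratic on dense inputs. What we add is the use of the greedy cover itself as the gradient step, together with an exact local simulation of that step on dense inputs.

\section{Technical Overview}\label{sec:overview}

After sampling, and after replacing each cost $d$ by the weight $1-d$, Theorem~\ref{thm:emd} becomes the following statement.

\begin{theorem}\label{thm:mwm}
For every constant $\gamma\in(0,1)$ there is $\varepsilon=2^{-O(1/\gamma^4)}$ such that, given query access to the weight matrix of an $N$-vertex bipartite graph with weights in $[0,1]$, one can estimate the maximum weight of a matching within $\gamma N$, with high probability, in time $O(N^{2-\varepsilon})$.
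\end{theorem}

\paragraph{The template.}
The dual problem asks for non-negative vertex potentials of least total such that $\varphi(u)+\varphi(v)\ge w(u,v)$ for all pairs. In each round we take a random greedy vertex cover of the noticeably violated constraints. We raise $\varphi$ on the cover and lower it slightly elsewhere. The probabilities with which vertices enter this cover are the degrees of a fractional matching of violated pairs. Hence, in expectation, raising the cover moves $\varphi$ toward an optimal potential, and the textbook analysis of gradient descent applies.

\paragraph{The implementation.}
Potentials are evaluated on demand. To decide whether a vertex is in the current cover we explore the graph of violated pairs around it. The obstacle is that listing the neighbors of one vertex seems to require the potentials of all the others. So we first run the greedy process explicitly on a short random prefix of the vertices. This yields an explicit lower bound $h(u)$ on the potential of every vertex $u$ that survives the prefix. Testing pairs with $h$ in place of $\varphi$ leaves few candidate neighbors on average, and we evaluate $\varphi$ only on those.

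\paragraph{Organization.}
Section~\ref{sec:prelim} introduces the greedy cover. Section~\ref{sec:template} analyzes the template and Section~\ref{sec:implement} implements it. Section~\ref{sec:main} deduces the theorems.

\section{Preliminaries}\label{sec:prelim}

Queries, samples, arithmetic operations and draws of a random index take unit time. Hidden constants may depend on $\gamma$, as may the power of the logarithm hidden by $\Otil$. ``With high probability'' (whp) means that the failure probability is at most any prescribed inverse polynomial.

Let $V=V_0\cup V_1$ have $N\ge2$ vertices. We view the weights as a symmetric function $w:V\times V\to[0,1]$ that vanishes on non-edges, and in particular inside each side. Let $\opt$ be the maximum weight of a matching. A potential $\varphi:V\to\mathbb R_{\ge0}$ is \emph{feasible} if $\varphi(u)+\varphi(v)\ge w(u,v)$ for all $u,v$. We use three classical facts.
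\begin{itemize}
\item \emph{Duality} (Egerv\'ary; see \cite{Sch03}). $\opt$ is the minimum of $\|\varphi\|_1$ over feasible $\varphi$. We fix a minimizer $\varphi^*$. Its values lie in $[0,1]$ because $w\le1$.
\item \emph{Integrality} (Birkhoff; see \cite{Sch03}). Every doubly stochastic matrix is a convex combination of permutation matrices.
\item \emph{Concentration} \cite{McD89}. If $F$ is a function of $m$ independent variables, and changing one of them changes $F$ by at most $b/m$, then $\Pr[|F-\E F|\ge\lambda]\le2e^{-2\lambda^2m/b^2}$.
\end{itemize}

\begin{definition}[Random greedy cover]
Given a graph $H$, draw its vertices one per step, in a uniformly random order $\pi$. Initially all vertices are \emph{alive}. If the drawn vertex is alive, it becomes a \emph{pivot} and \emph{covers} its alive neighbors; the pivot and these neighbors then cease to be alive. Otherwise the step does nothing. The \emph{greedy cover} $C$ is the set of all covered vertices.
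\end{definition}

Every vertex either becomes a pivot or is covered by exactly one pivot. No two pivots are adjacent, so $C$ is a vertex cover of $H$. Note that a vertex that is alive has not yet been drawn.

\begin{lemma}\label{lem:symmetry}
If $z:V(H)\to\mathbb R$ satisfies $z(u)+z(v)\ge0$ on every edge $uv$ of $H$, then $\E\sum_{v\in C}z(v)\ge0$.
\end{lemma}
\begin{proof}
Let $uv$ be an edge. In any given step, $u$ covers $v$ exactly when both are alive and $u$ is drawn. When both are alive they are equally likely to be drawn. Summing over the steps, $\Pr[u\text{ covers }v]=\Pr[v\text{ covers }u]$; call this number $x_{uv}$. Then $\Pr[v\in C]=\sum_{u\sim v}x_{uv}$, and so
\[
\E\sum_{v\in C}z(v)=\sum_{uv\in E(H)}x_{uv}\,\big(z(u)+z(v)\big)\ge0.\qedhere
\]
\end{proof}

A vertex is a pivot if and only if none of its earlier neighbors is. Given $\pi$, this can be tested by the following recursion, which stores no answers.
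\begin{quote}
$\pivot(v)$: Call $\pivot(u)$ on the neighbors $u$ of $v$ that precede $v$, earliest first. Return false as soon as one of these calls returns true. If none does, return true.
\end{quote}

\begin{lemma}\label{lem:calls}
Start $\pivot$ once from every vertex of $H$. For each vertex $v_0$, the expected total number of invocations of $\pivot(v_0)$ is at most $1+\deg_H(v_0)$.
\end{lemma}
\begin{proof}
Say that an ordered pair $(u,v)$ of adjacent vertices \emph{fires}, in the step that draws $u$, if $v$ is alive at the start of that step. An invocation of $\pivot(v)$ calls $\pivot(u)$ exactly when $(u,v)$ fires. Identifying an invocation with its call stack, we see that the recursive invocations of $\pivot(v_0)$ correspond to the paths $(v_0,\dots,v_k)$, $k\ge1$, in which every pair $(v_i,v_{i+1})$ fires. Such pairs fire in order of increasing $i$, since $v_{i+1}$ is still undrawn when $v_i$ is drawn.

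Reveal $\pi$ one step at a time. Call a path $(v_0,\dots,v_k)$, $k\ge1$, \emph{complete} if all its pairs have fired. Call it \emph{open} if all but the last have fired, $v_{k-1}$ is undrawn, and $v_k$ is alive. Let $\Phi$ count the paths that are complete or open. At the start $\Phi=\deg_H(v_0)$, and at the end $\Phi$ is the number of recursive invocations. It suffices to show that no step increases $\Phi$ in expectation.

A path is open just before it becomes complete. A path becomes open only when its next-to-last pair fires. So every path that enters the count is a one-vertex extension of an open path that has just become complete, and we charge it to that path. Now fix an open path with last pair $(u,v)$, and let $Z$ be the set of alive neighbors of $v$ other than $u$.
\begin{itemize}
\item If $u$ is drawn next, the path becomes complete and is charged for at most $|Z|$ extensions.
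\item If a vertex of $Z$ is drawn next, it covers $v$, and the path leaves the count.
\item If any other vertex is drawn next, the path is charged nothing.
\end{itemize}
The vertices of $Z\cup\{u\}$ are undrawn, so each is drawn next with the same probability $p$. The expected change in $\Phi$ due to this path is therefore at most $p\cdot|Z|-|Z|\cdot p=0$.
\end{proof}

\section{A Template Algorithm}\label{sec:template}

In this section and the next, $1/\gamma$ is an integer. Algorithm~\ref{alg:template} ignores running time and outputs a single number in $[0,2]$.

\begin{algorithm}[ht]
Set $T=\gamma^{-4}$ and $\varphi_0\equiv0$. For $t=0,\dots,T-1$:
\begin{itemize}
\item \emph{Step 1.} Let $G_t$ be the graph on $V$ whose edges are the pairs with $\varphi_t(u)+\varphi_t(v)+2\gamma<w(u,v)$. Let $C_t$ be its greedy cover under a fresh random order $\pi_t$.
\item \emph{Step 2.} For each $v$, let $\varphi_{t+1}(v)$ be the point of $[0,1]$ nearest to $\varphi_t(v)+\gamma^2\big(\one_{C_t}(v)-\gamma\big)$.
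\end{itemize}
Choose $t\in\{0,\dots,T-1\}$ and $v\in V$ uniformly at random.

\textbf{Output:} $X=\varphi_t(v)+\one_{C_t}(v)$.
\caption{Template.}\label{alg:template}
\end{algorithm}

\paragraph{Analysis.}
We combine Lemma~\ref{lem:symmetry} with the usual telescoping argument for projected gradient descent, as in \cite{Zin03}.

\begin{lemma}\label{lem:template}
$|\E X-\opt/N|\le\gamma$.
\end{lemma}
\begin{proof}
Let $U_t=\|\varphi_t\|_1+|C_t|$, so that $N\cdot\E X=\frac1T\sum_t\E U_t$. The potential $\varphi_t+\one_{C_t}+\gamma$ is feasible: the cover takes care of the edges of $G_t$, and the added $\gamma$ takes care of all other pairs. Hence $U_t\ge\opt-\gamma N$, which gives the lower bound.

For the upper bound let $g_t=\one_{C_t}-\gamma$. Since $\varphi^*$ is feasible, $z=\varphi^*-\varphi_t-\gamma$ satisfies $z(u)+z(v)\ge0$ on every edge of $G_t$. Lemma~\ref{lem:symmetry}, applied conditionally on $\varphi_t$, gives $\E\langle\one_{C_t},\varphi^*-\varphi_t\rangle\ge\gamma\,\E|C_t|$. Therefore
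\[
\E\langle g_t,\varphi^*-\varphi_t\rangle\;\ge\;\gamma\,\E|C_t|-\gamma\big(\opt-\E\|\varphi_t\|_1\big)\;=\;\gamma\,(\E U_t-\opt).
\]
Projecting onto $[0,1]^V$ does not increase the distance to $\varphi^*$, and $\|g_t\|_2^2\le N$, so
\[
\|\varphi_{t+1}-\varphi^*\|_2^2\;\le\;\|\varphi_t-\varphi^*\|_2^2-2\gamma^2\langle g_t,\varphi^*-\varphi_t\rangle+\gamma^4N.
\]
Taking expectations and summing over $t$ yields
\[
2\gamma^3\sum_t(\E U_t-\opt)\;\le\;\|\varphi^*\|_2^2+T\gamma^4N\;\le\;2N.
\]
Dividing by $2\gamma^3T=2/\gamma$ gives $N\cdot\E X-\opt\le\gamma N$.
\end{proof}

\section{Implementing the Template in Sublinear Time}\label{sec:implement}

An \emph{oracle} for a potential $\varphi$ is a deterministic procedure that, given $v$, returns $\varphi(v)$. It may query $w$ and read precomputed tables, but it keeps no state between calls. Its \emph{cost} is $N$ plus its running time averaged over $v\in V$. We show how to turn an oracle for $\varphi_t$ into one for $\varphi_{t+1}$.

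\subsection{From a Random Prefix to Candidate Neighbors}

Fix the outcome of the earlier rounds, and write $\varphi,G,C,\pi$ for $\varphi_t,G_t,C_t,\pi_t$. Put
\[
a(u,v)=w(u,v)-\varphi(v)-2\gamma,\qquad\text{so that}\qquad uv\in E(G)\iff\varphi(u)<a(u,v).
\]
Computing $a(u,v)$ requires the potential of $v$ but not that of $u$.

Let $1\le s\le N$, and consider the greedy process on $G$ after $s$ steps. Let $S$ be the set of vertices drawn so far, $P\subseteq S$ the nonempty set of pivots, and $A$ the set of vertices still alive. Define
\[
h(u)=\max_{p\in P}a(u,p)\qquad(u\in V).
\]
An undrawn vertex is alive exactly when it has no neighbor in $P$. That is,
\begin{equation}\label{eq:alive}
A=\{u\in V\setminus S:\ \varphi(u)\ge h(u)\}.
\end{equation}

Call $u\in V$ a \emph{candidate} of $v\in A$ if $h(u)<a(u,v)$. Every neighbor $u$ of $v$ in $G[A]$ is a candidate of $v$, because $h(u)\le\varphi(u)<a(u,v)$. Consequently the maximum degree of $G[A]$ is at most
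\[
\Delta=\max_{u\in V}\big|\{v\in A:\ u\text{ is a candidate of }v\}\big|.
\]

\begin{lemma}\label{lem:sparse}
$\E[(1+\Delta)^2]=O\big((N/s)^2\log^2N\big)$.
\end{lemma}
\begin{proof}
Let $D=4(N/s)\ln N$. Since $\Delta\le N$, it suffices to show $\Pr[\Delta>D]\le N^{-2}$, and we may assume $D<N$.

For $u,p\in V$ let $L_{u,p}=\{v\in V:a(u,v)>a(u,p)\}$. These $N^2$ sets do not depend on $\pi$. Call one of them \emph{bad} if it is disjoint from $P$ and has more than $D$ vertices in $A$. For a set to be bad, each of the first $s$ steps must begin with more than $D$ of its vertices alive, and must draw none of those. Given the past, a step does this with probability at most $1-D/N$. So each set is bad with probability at most $(1-D/N)^s\le N^{-4}$, and with probability at least $1-N^{-2}$ none is bad.

Suppose none is bad. Given $u$, choose $p\in P$ with $a(u,p)=h(u)$. Then $L_{u,p}$ is disjoint from $P$, so $|L_{u,p}\cap A|\le D$. But $L_{u,p}\cap A$ is exactly the set of vertices of which $u$ is a candidate.
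\end{proof}

\subsection{Implementing One Round}

Algorithm~\ref{alg:round} runs the first $s$ steps of the greedy process explicitly and the rest on demand.

\begin{algorithm}[ht]
\textbf{Preprocessing.} Draw $\pi$ and evaluate $\varphi$ on $S$. Find $P$ by running the greedy process on $G[S]$. Compute $h(u)$ for every $u\in V$. Store $\pi$, $S$, $P$ and $h$.

\medskip
\textbf{Query on $v$.} Evaluate $\varphi(v)$, decide whether $v\in C$ as follows, and apply Step 2 to $v$.
\begin{itemize}
\item If $v\notin A$, which is tested by \eqref{eq:alive}, then $v\in C$ if and only if $v\notin P$.
\item If $v\in A$, then $v\in C$ if and only if $\pivot(v)$, run on $G[A]$ with the order $\pi$, returns false.
\end{itemize}

\textbf{Neighbor lists.} Each invocation $\pivot(v')$ receives $\varphi(v')$ from its caller. It scans $V$ in the order $\pi$ to list the candidates of $v'$, evaluates $\varphi$ once on each, and keeps those that lie in $A$ and are adjacent to $v'$.
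\caption{An oracle for $\varphi_{t+1}$ from an oracle for $\varphi=\varphi_t$.}\label{alg:round}
\end{algorithm}

\begin{lemma}\label{lem:round}
Given an oracle for $\varphi_t$ of cost $q$, Algorithm~\ref{alg:round} builds an oracle for $\varphi_{t+1}$. In expectation over $\pi$, the preprocessing takes time $O(sq)$ and the new oracle has cost $O\big(q\,(N/s)^2\log^2N\big)$.
\end{lemma}
\begin{proof}
After $s$ steps, the vertices outside $A$ are the pivots $P$ and the vertices they have covered. The remaining steps carry out the greedy process on $G[A]$, since drawing a vertex outside $A$ does nothing. All neighbors in $G[A]$ are candidates, so the neighbor lists are correct, and hence so is every answer.

Each of the first $s$ vertices of $\pi$ is uniform in $V$, so evaluating $\varphi$ on $S$ takes expected time at most $sq$. The rest of the preprocessing takes time $O(sN)$, and $N\le q$.

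To bound the cost, condition on the first $s$ steps. This fixes $A$, $h$ and $\Delta$, and leaves the order on $A$ uniformly random. Suppose we query the new oracle once on every vertex. By Lemma~\ref{lem:calls}, $\pivot$ is invoked on each vertex of $A$ at most $1+\Delta$ times in expectation. The old oracle is called on a vertex $u$ once for the query on $u$, and once per invocation on a vertex of which $u$ is a candidate. Thus, \emph{for every $u$}, the expected number of calls to the old oracle on $u$ is at most
\[
1+\Delta(1+\Delta)\le(1+\Delta)^2.
\]
The duration of a call on $u$ does not depend on $\pi$, so all these calls together take expected time at most $(1+\Delta)^2Nq$. The other work is $O(N)$ per invocation or query, which is $O((1+\Delta)N^2)$ in expectation. Dividing by $N$, the conditional expected cost is $O((1+\Delta)^2q)$. Now apply Lemma~\ref{lem:sparse}.
\end{proof}

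\subsection{Implementing All Rounds}

\begin{lemma}\label{lem:time}
The output $X$ of Algorithm~\ref{alg:template} can be sampled exactly in expected time $\Otil(N^{2-\delta})$, where $\delta=3^{-T}$.
\end{lemma}
\begin{proof}
In round $t$ use Algorithm~\ref{alg:round} with $s_t=\lceil N^{1-3^t\delta}\rceil$. Let $q_t$ be the expected cost of the oracle for $\varphi_t$. Then $q_0=O(N)$. Lemma~\ref{lem:round}, averaged over the earlier rounds, gives $q_{t+1}=\Otil(q_tN^{2\cdot3^t\delta})$. As $T$ is a constant, induction yields
\[
q_t=\Otil\big(N^{1+(3^t-1)\delta}\big)\qquad(0\le t\le T).
\]
So the preprocessing of round $t$ takes expected time $O(s_tq_t)=\Otil(N^{2-\delta})$. Finally, a query on $v$ to the oracle for $\varphi_{t+1}$ computes both $\varphi_t(v)$ and $\one_{C_t}(v)$. For uniform $v$ its expected time is at most $q_{t+1}$, which is $\Otil(N^{2-\delta})$ because $3^{t+1}\delta\le1$.
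\end{proof}

\section{Proof of the Main Theorems}\label{sec:main}

In the first three proofs below we obtain error terms $O(\gamma)$ in place of $\gamma$. Decreasing $\gamma$ by a constant factor gives the stated bounds, and also lets us assume that $1/\gamma$ is an integer.

\subsection{Proof of Theorem~\ref{thm:mwm}}

Let $R=\Otil(N^{2-\delta})$ be the bound of Lemma~\ref{lem:time}. Sample $X$, but stop and output $0$ if the time exceeds $R/\gamma$. By Markov's inequality this happens with probability at most $\gamma$. Since $X\in[0,2]$, Lemma~\ref{lem:template} shows that the expected output is within $3\gamma$ of $\opt/N$. By concentration, the mean of $O(\gamma^{-2}\log N)$ independent runs is whp within $4\gamma$ of $\opt/N$. Return $N$ times this mean. The worst-case time is $\Otil(N^{2-\delta})=O(N^{2-\varepsilon})$ for $\varepsilon=\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:emd} and Corollary~\ref{cor:emd}}

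Draw $m=n/\gamma^2$ samples from each of $\mu$ and $\nu$, and let $\hat\mu,\hat\nu$ be the empirical distributions. Consider the complete bipartite graph between the two lists of samples, with weights $w=1-d$. The weights are non-negative, so some maximum-weight matching is perfect. By integrality, $\emd(\hat\mu,\hat\nu)=1-\opt/m$. Theorem~\ref{thm:mwm} with $N=2m$ therefore estimates $\emd(\hat\mu,\hat\nu)$ within $2\gamma$ in time $O(n^{2-\varepsilon})$. It remains to bound the sampling error, which is standard.

Suppose that $\mu$ is supported on at most $n$ points. By Cauchy--Schwarz, its total variation distance from $\hat\mu$ satisfies
\[
\E\,\tv(\mu,\hat\mu)\le\tfrac12\sum_x\sqrt{\mu(x)/m}\le\tfrac12\sqrt{n/m}=\gamma/2.
\]
Changing one sample changes this distance by at most $1/m$, so $\tv(\mu,\hat\mu)\le\gamma$ whp. The same holds for $\nu$. Given a coupled pair $(x,y)$ with marginals $\mu,\nu$, we can then obtain marginals $\hat\mu,\hat\nu$ by altering each coordinate with probability at most $\gamma$, and vice versa. As $d$ takes values in $[0,1]$, it follows that $|\emd(\mu,\nu)-\emd(\hat\mu,\hat\nu)|\le2\gamma$. The total error is at most $4\gamma$, which proves Theorem~\ref{thm:emd}.

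For Corollary~\ref{cor:emd} we argue as in \cite{BR24}. Let $\mu'$ be supported on at most $n$ points, with $\emd(\mu,\mu')\le\xi$. For the analysis only, extend the samples $x_i$ of $\mu$ to independent samples $(x_i,x_i')$ of an optimal coupling of $\mu$ and $\mu'$. Let $\hat\mu'$ be the empirical distribution of the $x_i'$. The triangle inequality, the previous paragraph and concentration give, whp,
\[
\emd(\mu,\hat\mu)\le\emd(\mu,\mu')+\tv(\mu',\hat\mu')+\frac1m\sum_id(x_i,x_i')\le2\xi+2\gamma.
\]
The same bound holds for $\nu$, so the total error is at most $4\xi+6\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:knapsack}}

We may assume $n\ge1/\gamma$. If $B=0$, apply Theorem~\ref{thm:mwm} with weight $1$ on the edges of cost $0$ and weight $0$ elsewhere. Otherwise write $\kappa=\kappa(B)$, and for $\theta\ge0$ let
\[
W(\theta)=\max_k\big(k-\theta f(k)\big).
\]
This is the maximum weight of a matching when an edge of cost $c$ has weight $\max(0,1-\theta c)$, so Theorem~\ref{thm:mwm} estimates it within $\gamma n$. Taking $k=\kappa$ shows that $W(\theta)+\theta B\ge\kappa$ for every $\theta\ge0$.

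Conversely, some $\theta^*\ge0$ has $W(\theta^*)+\theta^*B\le\kappa+1$. If no matching is larger than $\kappa$, take $\theta^*=0$. Otherwise $f(\kappa)\le B<f(\kappa+1)$, and we take $\theta^*=1/(f(\kappa+1)-f(\kappa))$. The function $f$ is convex, because exchanging an augmenting path between matchings of sizes $k-1$ and $k+1$ gives two matchings of size $k$ with the same total cost. So the maximum defining $W(\theta^*)$ is attained at $k=\kappa+1$, and the claim follows.

Since $W\ge0$, we have $\theta^*B\le\kappa+1\le n$. Since $W$ is non-increasing, rounding $\theta^*$ up to a multiple of $\gamma n/B$ increases $W(\theta)+\theta B$ by at most $\gamma n$. We therefore estimate $W(\theta)+\theta B$ at $\theta=j\gamma n/B$ for $j=0,\dots,1/\gamma$, and return the smallest estimate. Whp it is within $2\gamma n+1\le3\gamma n$ of $\kappa$. \qed

\subsection{Proof of Corollary~\ref{cor:outliers}}

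Let $k=\alpha n$ and $r=\lfloor(\beta-\alpha)n/4\rfloor$. We may assume that $n$ is large, so $r\ge1$. Call a budget $B$ \emph{low} if Theorem~\ref{thm:knapsack}, run with error at most $r$, returns at most $k+2r$. Whp, in all the tests we make, $\kappa(B)\le k+r$ implies that $B$ is low, and a low $B$ has $\kappa(B)<\beta n$ and hence $B<f(\beta n)$.

As in \cite{BR24}, we find the scale of the answer by sampling. Query $O(n\log n)$ random pairs. For each edge cost $c$ that is found, list the budgets $c(1+r/n)^j$ for $0\le j\le\lceil\log_{1+r/n}n\rceil$. Sort the list and add the endpoints $0$ and $\infty$, treating $0$ as low and $\infty$ as not low. With $O(\log n)$ tests, binary search finds a low entry $\hat c$ whose successor is not low. We return $\hat c$. Then $\hat c\le f(\beta n)$, and it remains to show $\hat c\ge f(k)$ when $f(k)>0$.

Deleting the costliest edge of a matching shows that $f(i)/i$ is non-decreasing. Thus
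\[
(1+r/n)f(k)\le f(k+r)<f(k+r+1).
\]
Whp the sample contains one of the $r$ costliest edges of a fixed cheapest matching of size $k+r$. Its cost $c$ satisfies $f(k)/n\le c\le f(k+r)$. So the first budget $B_0=c(1+r/n)^j$ that reaches $f(k)$ is on the list and is at most $f(k+r)$. Every $B\le B_0$ has $\kappa(B)\le k+r$ and is therefore low if tested. Hence $\hat c\ge B_0\ge f(k)$. \qed

\end{document}
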